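\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\q}{\mathbf{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\Log}{\operatorname{Log}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Estimating the Parameters of Poisson Binomial and\\
Multinomial Distributions at Every Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

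\begin{abstract}
We determine how accurately the biases of $n$ independent coins can be recovered from $N$
samples of their sum, which has a Poisson binomial distribution (PBD).
Let $L=1+\frac12\log N$. For all $n$ and $N$, and up to universal constants, the minimax
error in the maximum norm is
\[
\min\Big\{1,\frac{\log(en)\log(en/L)}{L}\Big\}\quad\text{if }L\le n,
\qquad\qquad
N^{-\frac1{2n}}\,\frac{\log(e+n^2/L)}{n}\quad\text{if }L>n .
\]
We then show that the same rate holds, up to a $\polylog(n)$ factor, for Poisson multinomial
distributions over any alphabet, with every summand recovered in total variation distance.
The alphabet size enters the sample bound only through an additive term, and linearly.
In particular, the $2^{\Omega(1/\eps)}$ lower bound of Diakonikolas, Kane and Stewart for
accuracy $\eps\ge1/n$ has the right exponent, up to $\polylog(n)$, in every dimension.

Two structural results underlie these bounds. First, the largest matching distance between two
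$n$-point multisets in $[-1,1]$ with the same first $d$ power sums is
$\Theta(\min\{1,\log(n-d+1)/d\})$. Second, in an arbitrary normed space, two $n$-point
multisets whose Fourier transforms nearly agree up to frequency $W$ can be matched within
distance $\polylog(n)/W$. The proofs use complex analysis and a bounded form of the
probabilistic polynomials of circuit complexity.
\end{abstract}

\section{Introduction}

A Poisson binomial distribution (PBD) is the law of the number of heads among $n$ independent
coins of arbitrary biases. If the coins are replaced by $k$-sided dice, the histogram of the
outcomes has a Poisson multinomial distribution (PMD). These families describe what is seen
when independent individuals are observed only in aggregate. They have been studied in depth
in learning theory and in the theory of anonymous games~\cite{DDS12,DP15,DKT15,DDKT16,DKS16b}.

A central theme of this literature is that the aggregate forgets most of what distinguishes
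the individuals: two sets of coins whose biases share a few moments give almost the same sum.
We study the converse question. How much does the aggregate remember, and how many samples
does it take to extract it?

\medskip\noindent{\bf Parameter Estimation.}
Diakonikolas, Kane and Stewart~\cite{DKS16a} compare three goals for a learner. A non-proper
learner outputs any distribution close to the unknown one. A proper learner outputs a nearby
member of the family. A parameter estimator outputs the biases themselves, up to order and up
to additive error $\eps$. For PBDs the first two goals take $\widetilde\Theta(1/\eps^2)$
samples~\cite{DDS12}. For the third, \cite{DKS16a} proves a lower bound of
$2^{\Omega(1/\eps)}$ when $n\ge1/\eps$, and gives no upper bound.

\medskip\noindent{\bf Discussion.}
One of the main arguments for proper learning is that its output can be interpreted: it is a
list of coins. The force of this argument depends on how close that list must be to the true
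one. We answer this question up to constant factors for PBDs, and up to polylogarithmic
factors for PMDs. For PBDs it turns out that the parameters of an accurate proper hypothesis
are minimax optimal estimates of the true parameters.

\subsection{Preliminaries.}
Logarithms are natural unless a base is shown, and all implied constants are universal.
We write $\dtv$ for total variation distance. An $n$-PBD is specified by its sorted parameters
$p_1\le\dots\le p_n$, or by its {\em centered} parameters $u_j=2p_j-1\in[-1,1]$.
An $(n,k)$-PMD is the law of the multiset $\{Z_1,\dots,Z_n\}$, where the $Z_j$ are independent
and $Z_j$ has distribution $p_j$ on $\{1,\dots,k\}$. We call the vectors $p_j\in\R^k$ its
{\em summands}.

The {\em matching distance} between $(x_j)_{j\le n}$ and $(y_j)_{j\le n}$ is
$\min_\pi\max_j\mathrm{dist}(x_j,y_{\pi(j)})$, over permutations $\pi$. For sorted real
vectors it equals $\|x-y\|_\infty$. For summands, $\mathrm{dist}$ is $\dtv$ unless we say
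otherwise. Let $\err(n,N)$ be the infimum of all $\eps$ such that some estimator, given $N$
samples of an arbitrary $n$-PBD, is within matching distance $\eps$ of its parameters with
probability at least $9/10$. For $L\ge1$ define
\[
\Psi(n,L)=\begin{cases}
\min\{1,\ \log(en)\log(en/L)/L\}, & L\le n,\\[2pt]
e^{-L/n}\log(e+n^2/L)/n, & L>n.
\end{cases}
\]
The two expressions have the same order when $L=\Theta(n)$, and so
\begin{equation}\label{eq:reg}
\Psi(n,L')=\Theta(\Psi(n,L))\quad\text{whenever }L'=\Theta(L)\text{ and }|L-L'|=O(n).
\end{equation}
We write $T_d$ for the Chebyshev polynomial with $T_d(\cos\theta)=\cos d\theta$, and
$\widehat g(j)=\frac1{2\pi}\int_{-\pi}^{\pi}g(\theta)e^{-ij\theta}d\theta$.
The {\em weight} of a polynomial is the sum of the absolute values of its coefficients.

\subsection{Our Results and Comparison to Prior Work.}

\begin{theorem}[Minimax Rate for PBDs]\label{thm:pbd}
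For all $n,N\ge1$, we have $\err(n,N)=\Theta\big(\Psi(n,1+\frac12\log N)\big)$.
\end{theorem}

For large $n$ and a small constant $\eps_0$, inverting the formula gives the following
special cases.
\begin{center}
\begin{tabular}{l|ccc}
accuracy & $n^{-0.99}\le\eps\le\eps_0$ & $\eps=1/n$ & $\eps\le e^{-n}$\\ \hline
samples\rule{0pt}{13pt} & $\exp(\Theta(\eps^{-1}\log^2n))$ & $(\Theta(\log n))^{2n}$
 & $(\Theta(1)/(n\eps))^{2n}$
\end{tabular}
\end{center}
The middle column is the scale of the construction in~\cite{DKS16a}. The true sample
complexity there is $2^{\Theta((1/\eps)\log\log(1/\eps))}$. The closest earlier upper bound
that we know of is $2^{O(n\log(n/\eps))}$, due to Fotakis, Kontonis, Krysta and
Spirakis~\cite{FKKS17}, in a stronger model where the learner may also sample the PBDs with
parameters $p_j^m$.

Our second result says that dice are hardly more difficult than coins, however many sides
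they have.

\begin{theorem}[The Same Rate over Any Alphabet]\label{thm:pmd}
For all $n,N\ge1$, $k\ge2$ and $\eps\in(0,1)$, there is an estimator that draws
$N+O(kn^5\eps^{-4}\log(2n/\eps))$ samples from an unknown $(n,k)$-PMD and, with probability
at least $9/10$, recovers its summands to within matching distance
\[
\eps+O(\log^{10}(en))\cdot\err(n,N).
\]
No estimator that draws $N$ samples can guarantee matching distance below $\err(n,N)$.
\end{theorem}

Since $\Psi(n,L)=O(\log^2(en)/L)$, accuracy $\eps$ costs at most
$k\cdot\poly(n/\eps)+\exp(\polylog(n)/\eps)$ samples. We assume nothing about separation or
linear independence of the summands. The theorem is about sample complexity: its estimator
uses exhaustive search.

Both theorems come from stability estimates, which say what a proper hypothesis reveals.

\begin{theorem}[Close Distributions Have Close Parameters]\label{thm:stab}
Let $n\ge1$ and $L\ge1$.
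\begin{enumerate}
\item[(i)] The largest matching distance between the parameters of two $n$-PBDs with
$\dtv(\p,\q)\le e^{-L}$ is $\Theta(\Psi(n,L))$.
\item[(ii)] For every $k$, the summands of two $(n,k)$-PMDs with $\dtv(\p,\q)\le e^{-L}$ are
within matching distance $O(\log^{10}(en)\,\Psi(n,L))$.
\end{enumerate}
\end{theorem}

By part (i), the proper learner of~\cite{DKS16a} attains parameter error $O(\err(n,N))$ with
$\widetilde O(N)$ samples in time $N^{O(\log\log N)}$.

We also obtain two results that do not mention sampling. The first is a sharp converse to
moment matching.

\begin{theorem}[What $d$ Moments Determine]\label{thm:mom}
Let $1\le d<n$. The largest matching distance between $u,v\in[-1,1]^n$ with the same first
$d$ power sums is $\Theta(\min\{1,\log(n-d+1)/d\})$.
\end{theorem}

Anari, Oveis Gharan, Saberi and Srivastava~\cite{AOSS18} asked how well the top $d$
coefficients of a polynomial with $n$ nonnegative roots determine its largest root. For
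$d>\log n$ they placed the best ratio between $1+\Omega(\log(2n/d)/d)^2$ and
$1+O(\log n/d)^2$. Our proof closes this gap.

\begin{corollary}\label{cor:root}
Let $\log n\le d<n$. The supremum of $\max_jv_j/\max_ju_j$ over nonzero
$u,v\in[0,\infty)^n$ with the same first $d$ power sums is $1+\Theta(\log(n-d+1)/d)^2$.
\end{corollary}

The second result removes the dimension. For a compact convex set $\cF=-\cF\subset\R^k$, let
$\|x\|_\cF=\max_{\xi\in\cF}\langle\xi,x\rangle$. Every norm on $\R^k$ has this form.

\begin{theorem}[Low Frequencies Determine a Matching, in Any Norm]\label{thm:norm}
There is a universal constant $C_0$ with the following property. Let
$x_1,\dots,x_n,y_1,\dots,y_n\in\R^k$ and $W>0$. If
\[
\Big|\sum_je^{i\langle\xi,x_j\rangle}-\sum_je^{i\langle\xi,y_j\rangle}\Big|
\le\exp(-C_0\log^{10}(en))\qquad\text{for all }\xi\in W\cF,
\]
then the matching distance between $(x_j)$ and $(y_j)$ in $\|\cdot\|_\cF$ is at most
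$C_0\log^{10}(en)/W$.
\end{theorem}

\subsection{Techniques.}
Let $G$ be the difference of the counting functions of two parameter vectors. If the vectors
are $\Delta$ apart, then $|G|\ge1$ on an interval of length $\Delta$. If the PBDs are close,
then the low-order Fourier coefficients of $G$ are small. When $d$ coefficients are small and
$|G|\le M$, these two facts force $\Delta=O(\log(2M)/d)$. The trivial bound $M=n$ is enough
for $L\le n$. For larger $L$ we work at a local scale, and use a winding number argument to
bound $G$ by the number $r$ of nearby zeros of the difference of two polynomials. A large $r$
forces the local scale to be small. This tradeoff produces the factor $\log(e+n^2/L)$.

For the lower bound we build two tight clusters that share $m$ moments, and place them among
the roots of $T_d$. A small motion of these roots then corrects all moments up to order $d$.
This uses $d+2^{O(m)}$ points. The construction of~\cite{AOSS18} composes with a Chebyshev
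polynomial instead, and uses about $d\cdot2^{\Theta(m)}$ points.

For PMDs, one-dimensional projections are PBDs, so we control the Fourier transform of the set
of summands. By Hall's theorem it remains to find a low-frequency function that separates two
far subsets of the points and stays in $[0,1]$ on all of them. Such a function is an OR of
ANDs of one-dimensional tests. A polynomial that approximates OR on all Boolean inputs needs
degree $\Omega(\sqrt n)$, but we need correctness on only $2n$ inputs. This suggests
probabilistic polynomials. The difficulty is that our inputs are not Boolean, and on
intermediate inputs these polynomials take huge values. We therefore multiply a probabilistic
polynomial by a truncated exponential series, arranged so that each factor is tiny wherever
the other is out of control.

\subsection{Related Work.}
That matching moments give close PBDs is shown in~\cite{Roos00,DP15,DKS16a}.
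Lemma~\ref{lem:tv} below is a simple case of the Krawtchouk expansion of Roos.
Pairs of shifted Chebyshev polynomials give the lower bounds in~\cite{DKS16a,FKKS17}, and
also appear in~\cite{AOSS18}. Classical root perturbation bounds~\cite{BEK90} give the
exponent $1/n$ in Theorem~\ref{thm:stab}(i), but not the dependence of the constant on $n$.
Kong and Valiant~\cite{KV17} show that $d$ moments determine a measure on an interval to within
$O(1/d)$ in Wasserstein distance. Minimax rates for mixtures with a fixed number of components
are obtained in~\cite{HK18,WY20}. Gouri\'eroux and Lu~\cite{GL26} study what the exact law of
a count identifies about the underlying units.

Lemma~\ref{lem:or} builds on the probabilistic polynomials for OR of~\cite{BRS91,Tar93,ABFR94},
from which we take the idea of isolating one input at each of logarithmically many scales.
Its random thresholds are in the spirit of precision sampling~\cite{AKO11}. A discrete relative
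of Theorem~\ref{thm:norm} is the result of Wigderson and Yehudayoff~\cite{WY16} that a sparse
distribution on the Boolean cube is robustly determined by its marginals of logarithmic order.

\subsection{Organization.}
Section~\ref{sec:one} proves Theorems~\ref{thm:stab}(i) and~\ref{thm:mom}.
Section~\ref{sec:high} proves Theorems~\ref{thm:norm} and~\ref{thm:stab}(ii).
Section~\ref{sec:est} derives the sample bounds, and Section~\ref{sec:open} lists open problems.
Three short proofs are in the appendix.

\section{Structural Results for PBDs}\label{sec:one}

Let $u,v\in[-1,1]^n$ be the sorted centered parameters of $\p$ and $\q$, and let
$\Delta=\|u-v\|_\infty>0$. By symmetry assume that $v_{j_0}-u_{j_0}=\Delta$ for some $j_0$.
Define
\[
A(z)=\prod_j(z-u_j),\qquad B(z)=\prod_j(z-v_j),\qquad D=B-A,
\]
\[
G(x)=\#\{j:u_j\le x\}-\#\{j:v_j\le x\},\qquad f(z)=\int_{-1}^1\frac{G(x)}{x-z}\,dx .
\]
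Then $|G|\le n$, and $G\ge1$ on $[u_{j_0},v_{j_0})$. The function $f$ is analytic off $[-1,1]$,
vanishes at infinity, and satisfies $e^f=B/A$. In the upper half-plane, $\Im f$ is the Poisson
integral of $\pi G$.

Let $g$ be the odd $2\pi$-periodic function with $g(\theta)=G(\cos\theta)$ on $(0,\pi)$.
It is at least $1$ on an arc of length at least $\Delta$. For $|w|<1$ put $z=(w+1/w)/2$ and
$F(w)=f(z)=\sum_{j\ge1}F_jw^j$. The expansion
$\sin\theta/(z-\cos\theta)=2\sum_{j\ge1}w^j\sin j\theta$ gives
\begin{equation}\label{eq:coef}
F_j=-2\int_0^\pi g(\theta)\sin j\theta\,d\theta,\qquad
|\widehat g(\pm j)|=\frac{|F_j|}{2\pi},\qquad\widehat g(0)=0 .
\end{equation}
By independence, $A(z)=\E_{X\sim\p}[(z-1)^X(z+1)^{n-X}]$, and similarly for $B$. Hence
\begin{equation}\label{eq:D}
|D(z)|\le2\cdot3^n\dtv(\p,\q)\le6^n\dtv(\p,\q)\qquad\text{for }|z|\le2 .
\end{equation}

\subsection{Upper Bounds.}
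The following lemma is proved in Appendix~\ref{app:kernel} by integrating against a Jackson kernel.

\begin{lemma}\label{lem:kernel}
Let $d\ge1$ be an integer, $M\ge1$, and $h$ a real $2\pi$-periodic function. Suppose that
$h(\theta)\ge1$ for $|\theta-\theta_0|<\gamma$, that $|h(\theta)|\le M(1+d|\theta-\theta_0|)$
for $|\theta-\theta_0|\le\pi$, and that $\sum_{|j|\le d}|\widehat h(j)|\le1/2$.
Then $\gamma\le200(\log M+3)/d$.
\end{lemma}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:mom}, upper bound}]
Equality of the first $d$ power sums means that $f(z)=O(z^{-d-1})$. So $\widehat g(j)=0$ for
$|j|\le d$, and $\deg D<n-d$. In particular $A^{(n-d)}=B^{(n-d)}$. Differentiating a
real-rooted polynomial lowers the number of roots in $(-\infty,x]$ by $0$ or $1$, so
$|G|\le n-d$. Apply Lemma~\ref{lem:kernel} to $g$ with $M=n-d$.
\end{proof}

We now pass from equal moments to close distributions, starting with $L\le n$.

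\begin{lemma}\label{lem:low}
Suppose that $\dtv(\p,\q)\le e^{-L}$ with $16\le L\le n$. Let $\rho=\frac1{100}\sqrt{L/n}$ and
$d=\lfloor L/(8\log(1/\rho))\rfloor$. Then $\sum_{|j|\le d}|\widehat g(j)|\le3e^{-L/8}\le1/2$.
\end{lemma}

\begin{proof}
Let $X\sim\p$, $Y\sim\q$ and $\mu=\E X$. Each of $X,Y$ is within $\sqrt n$ of its mean with
probability at least $3/4$, so $|\E Y-\mu|\le2\sqrt n$. Let $s$ be complex with $|s|\le10\rho$.
By Cauchy--Schwarz and Hoeffding's lemma,
\[
|\E e^{s(X-\mu)}-\E e^{s(Y-\mu)}|
\le\sqrt{2e^{-L}}\,\big(\E e^{2(X-\mu)\Re s}+\E e^{2(Y-\mu)\Re s}\big)^{1/2}
\le2e^{-L/2+n|s|^2/4+2\sqrt n|s|}.
\]
The quantity $\E e^{s(X-\mu)}$ is a product of $n$ factors, each within $|s|^2/4$ of $1$.
Its modulus is therefore at least $e^{-n|s|^2/2}$. Dividing, and using $n|s|^2\le L/100$,
\[
|\E e^{sY}/\E e^{sX}-1|\le2e^{-L/4}\le1/2 .
\]
Since $\E e^{sX}=(\frac{1+e^s}2)^n\prod_j(1+u_j\tanh(s/2))$, this ratio equals $B(z)/A(z)$
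when $\tanh(s/2)=-1/z$. If $|w|\le\rho$ and $z=(w+1/w)/2$, then $|1/z|\le3\rho$, so this
equation has a solution with $|s|\le10\rho$. Thus $|e^{F(w)}-1|\le2e^{-L/4}$ for $|w|\le\rho$.
As $F(0)=0$, continuity gives $|F|\le4e^{-L/4}$ on this disc. By Cauchy's estimate
and~\eqref{eq:coef}, $\sum_{|j|\le d}|\widehat g(j)|\le\frac8\pi e^{-L/4}\rho^{-d}\le3e^{-L/8}$.
\end{proof}

\begin{lemma}\label{lem:high}
If $\dtv(\p,\q)\le e^{-L}$ with $L\ge12n$, then $\Delta=O(e^{-L/n}\log(e+n^2/L)/n)$.
\end{lemma}

\begin{proof}
Let $x_0=(u_{j_0}+v_{j_0})/2$ and $M(y)=\max_{|z-x_0|\le y}|D(z)|$. Since $D\ne0$ and
$\deg D<n$, the ratio $M(y)/y^n$ decreases continuously from $\infty$ to $0$. Define the local
scale $t$ by $M(t)=(t/24)^n$, so that $M(y)\le(y/24)^n$ for $y\ge t$. Let $r$ be the number of
zeros of $D$ in $|z-x_0|\le t$.

\smallskip\noindent{\em Step 1: a half-circle on which $f$ is small.}
Call a point $z$ of the closed upper half-plane {\em good} if
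$|A(z)|\ge(\max\{t,|z-x_0|\}/8)^n$. At a good point $|D/A|\le1/3$. Since
$|A(z)|\ge(\Im z)^n$, the ray $\{x_0+iy:y\ge t/4\}$ is good. By continuity from infinity,
on any connected good set that meets this ray we have $f=\Log(1+D/A)$, with the principal
branch, and so $|f|\le2|D/A|<1$.

A monic polynomial of degree $n$ has modulus at least $(t/8)^n$ somewhere in $[t/2,t]$, by
Chebyshev's theorem. So there is $t_1\in[t/2,t]$ with
$\prod_j\big|t_1-|u_j-x_0|\big|\ge(t/8)^n$. The closed upper half-circle $|z-x_0|=t_1$ is then
good, and $|f|<1$ on it. At its endpoints $\Im f=\pi G$, so $G(x_0\pm t_1)=0$. It follows that
$\Delta\le2t_1\le2t$. Appendix~\ref{app:wind} proves the following consequence.

\begin{claim}\label{cl:wind}
$|G(x)|\le2r+2$ for $|x-x_0|<t_1$.
\end{claim}

\noindent{\em Step 2: Fourier analysis at scale $t$.}
Map the unit disc to the upper half-plane by $z=x_0+\frac{it}2\cdot\frac{1-w}{1+w}$, and write
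$f(z)=\sum_{j\ge0}c_jw^j$. The imaginary part of this series is bounded and has boundary
values $\pi h$, where $h(\theta)=G(x_0+\frac t2\tan\frac\theta2)$. For $|w|\le1/3$ we have
$\Im z\ge t/4$ and $|z-x_0|\le t$. These points are good, and $|f|\le2\cdot6^{-n}$ on them.
Hence
\[
\sum_{|j|\le n}|\widehat h(j)|\le\frac1\pi\sum_{j=0}^n|c_j|
\le\frac2\pi6^{-n}\sum_{j=0}^n3^j\le\frac12 .
\]
By Claim~\ref{cl:wind}, $|h|\le2r+2$ for $|\theta|<\pi/2$. Elsewhere $|h|\le n\le n|\theta|$.
Also $h\ge1$ for $|\theta|<2\arctan(\Delta/t)$, and $2\arctan(\Delta/t)\ge\Delta/t$ because
$\Delta/t\le2$. Lemma~\ref{lem:kernel} with $d=n$ gives
\begin{equation}\label{eq:local}
\Delta=O(t\log(r+2)/n).
\end{equation}

\noindent{\em Step 3: many zeros force a small scale.}
Let $\eta=144e^{-L/n}$. Then $2\eta\le e^{-L/(2n)}$, and $M(1)\le(\eta/24)^n$ by~\eqref{eq:D}.
This implies $t<1$, and then $M(t)\le M(1)$ implies $t\le\eta$. Divide $D$ by the Blaschke
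factors of its $r$ zeros, taken for the disc $|z-x_0|\le1$. Each factor has modulus at most
$2t$ on $|z-x_0|\le t$, so $M(t)\le(2t)^rM(1)$. With $\Lambda=n^2/L$ this gives
$t\le\eta(2\eta)^{r/n}\le\eta e^{-r/(2\Lambda)}$. Finally, $r+2\le(2+\Lambda)(1+r/\Lambda)$, so
$e^{-r/(2\Lambda)}\log(r+2)=O(\log(e+\Lambda))$. Substitute in~\eqref{eq:local}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:stab}(i), upper bound}]
For $L\ge12n$ use Lemma~\ref{lem:high}. For $n<L<12n$ we may replace $L$ by $n$,
by~\eqref{eq:reg}. Let $L\le n$. If $L<16$, or if $d=0$ in Lemma~\ref{lem:low}, then
$\Psi(n,L)=\Omega(1)$ and there is nothing to prove. Otherwise $d=\Omega(L/\log(en/L))$, and
Lemmas~\ref{lem:low} and~\ref{lem:kernel} with $M=n$ give $\Delta=O(\log(en)/d)$.
\end{proof}

\subsection{Lower Bounds.}
The next lemma lets the roots of a Chebyshev polynomial absorb a small error in the moments.

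\begin{lemma}\label{lem:absorb}
Let $z_0\in\R$. Let $h$ be analytic on $|z-z_0|\ge\rho$ and at infinity, real on the real axis,
with $h(\infty)=1$ and $|h-1|\le\beta$. Suppose that $|T_d|\le K$ on $|z-z_0|\le3\rho$, where
$K\ge1$ and $3K\beta<1$. Let $S$ be the polynomial part of the Laurent series of $T_dh$ at
infinity. Then $S/(T_dh)=1+O(z^{-d-1})$, and $S$ has exactly one root strictly between each two
consecutive points $\cos(j\pi/d)$, $0\le j\le d$.
\end{lemma}

\begin{proof}
The first statement holds because $S-T_dh=O(1/z)$. For $x\in[-1,1]$,
\[
S(x)-T_d(x)=\frac1{2\pi i}\oint\frac{T_d(z)(h(z)-1)}{z-x}\,dz
\]
over a large circle about $z_0$. If $|x-z_0|\le2\rho$, shrink the circle to radius $3\rho$, which
gives the bound $3K\beta$. Otherwise shrink it to radius $\rho$ and collect the residue at $x$,
which gives the bound $\beta+K\beta$. So $|S-T_d|<1$ on $[-1,1]$. Hence $S$, a real polynomial
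of degree $d$, alternates in sign at the $d+1$ points $\cos(j\pi/d)$.
\end{proof}

For $z_0=0$ we can take $K=e^{3d\rho}$, since $|T_d(z)|\le|T_d(i|z|)|\le e^{d|z|}$.

\begin{proof}[{\bf Proof of Theorem~\ref{thm:mom}, lower bound}]
Let $1\le m\le d$. We use Lemma~\ref{lem:absorb} twice, with $z_0=0$.

First take degree $m$, $\rho=4$ and $h(z)=(\frac{z-2}{z-3})^{1/J}$, where
$J=\lceil7e^{12m}\rceil$. Here $|h-1|\le2/J$. We get a polynomial $S_0$ with all roots in
$(-1,1)$ such that $(z-3)S_0^J/((z-2)T_m^J)=1+O(z^{-m-1})$. So the roots of $(z-2)T_m^J$ and
of $(z-3)S_0^J$ have the same first $m$ power sums.

Now let $\rho=m/d$ and $\lambda=c\rho$, for a small constant $c\le1/6$. Take $m+3$ copies of each
of the two root multisets, and scale them by $\lambda$. Let $A_1,B_1$ be the monic polynomials
with these roots. Their degree is $n_1=(m+3)(mJ+1)\le C_1^m$, for a universal integer $C_1$.
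For $|z|\ge\rho$,
\[
|\log(A_1(z)/B_1(z))|\le2n_1\sum_{j>m}(3c)^j/j\le2C_1^m(3c)^{m+1}.
\]
If $c$ is small enough, then $|A_1/B_1-1|<e^{-3m}/4$ there, for every $m$. Apply
Lemma~\ref{lem:absorb} with degree $d$ and $h=A_1/B_1$, and call the result $S$. Let $u$ and
$v$ be the roots of $T_dA_1$ and of $SB_1$. They lie in $[-1,1]$ and have the same first $d$
power sums.

All roots of $A_1$ are at most $2\lambda$, while $m+3$ roots of $B_1$ equal $3\lambda$.
The numbers of roots of $S$ and of $T_d$ below $3\lambda$ differ by at most $1$. The roots of
$T_d$ in $[-1/2,1/2]$ are at least $1/d$ apart, so at most $m+1$ of them lie in
$(2\lambda,3\lambda)$. Therefore $\#\{j:u_j\le2\lambda\}>\#\{j:v_j<3\lambda\}$, and the
matching distance is at least $\lambda=cm/d$. This inequality survives padding both vectors
with zeros, so the construction works for every $n\ge d+C_1^m$.

If $n-d\ge C_1$, take $m=\min\{d,\lfloor\log_{C_1}(n-d)\rfloor\}$. Otherwise $d=\Omega(n)$, and
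we use the roots of $T_n$ and of $T_n-1$, much as in~\cite{DKS16a}. They share $n-1$ power sums.
They are cosines of odd and of even multiples of $\pi/(2n)$ respectively, so the root of $T_n$
nearest to $0$ is at distance $\Omega(1/n)$ from every root of $T_n-1$.
\end{proof}

\begin{lemma}\label{lem:tv}
Suppose that $u,v\in[-a,a]^n$ have the same first $d$ power sums, and that each has at most
$n'$ nonzero entries. Then $\dtv(\p,\q)\le\big(3an'/\sqrt{(d+1)n}\big)^{d+1}$.
\end{lemma}

\begin{proof}
Let $e_j$ denote the elementary symmetric polynomials. Take independent signs with means $u_j$
and permute them at random. Relative to the uniform distribution on $\{\pm1\}^n$, the result has
density $\sum_{I}e_{|I|}(u)\binom n{|I|}^{-1}\prod_{l\in I}x_l$. We have $e_j(u)=e_j(v)$ for
$j\le d$, and $|e_j(u)|,|e_j(v)|\le\binom{n'}ja^j$. By Cauchy--Schwarz and Parseval,
\[
\dtv(\p,\q)^2\le\sum_{d<j\le n}\binom{n'}j^2\binom nj^{-1}a^{2j}\le\sum_{j>d}\kappa^j,
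\qquad\kappa=\frac{e\,a^2n'^2}{(d+1)n}.
\]
If $\kappa\le1/2$, the sum is at most $(2\kappa)^{d+1}$, which gives the lemma.
If $\kappa>1/2$, the claimed bound exceeds $1$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:stab}(i), lower bound}]
For $n=1$ use the biases $1/2$ and $1/2+e^{-L}/4$. Let $n\ge2$.

Suppose that $L_1=8L\le n$. Put $d=\lceil L_1/(2\log(en/L_1))\rceil$ and
$n'=d+\lfloor n^{1/4}\rfloor\le n$. Take the pair given by Theorem~\ref{thm:mom} for $(n',d)$,
scale it by $a=1/(6e)$, and pad it with zeros to length $n$. (If the pair consists of the roots
of $T_{n'}$ and $T_{n'}-1$, then $n$ is bounded, and the padded vectors are still a constant
distance apart.) The matching distance is $\Omega(\min\{1,\log(n)/d\})=\Omega(\Psi(n,L))$.
Since $n'/\sqrt{(d+1)n}\le\sqrt{d/n}+n^{-1/4}\le2(L_1/n)^{1/4}$, Lemma~\ref{lem:tv} gives
$\dtv(\p,\q)\le(L_1/(en))^{d/4}\le e^{-L}$.

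Suppose that $L>n/8$. Put $r=\min\{n/2,n^2/L\}=\Theta(n^2/L)$ and $d=n-\lceil r\rceil$, so that
$d+1\ge n-r\ge n/2$. Take the pair for $(n,d)$ and scale it by $a=\frac15e^{-L/(n-r)}$.
Lemma~\ref{lem:tv} gives $\dtv(\p,\q)\le(5a)^{n-r}=e^{-L}$. Since
$L/(n-r)\le L/n+2Lr/n^2\le L/n+2$, the matching distance is
$\Omega(e^{-L/n}\log(e+r)/n)=\Omega(\Psi(n,L))$.
\end{proof}

We note for later that all biases in these examples lie in $[1/4,3/4]$.

\section{Structural Results in Any Dimension}\label{sec:high}

\subsection{A Bounded Polynomial for OR.}
The main step is to construct an OR gate of polylogarithmic degree that stays bounded on a given
finite set of real inputs. Boundedness is what allows such gates to be composed.

\begin{lemma}\label{lem:or}
Let $n\ge16$, and let $\mathcal S\subset[0,1]^m$ with $|\mathcal S|\le n$ and $m\le n$. There is
a polynomial $\Gamma$ of degree $O(\log^5n)$ and weight $\exp(O(\log^5n))$ such that every
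$z\in\mathcal S$ satisfies $0\le\Gamma(z)\le1$ and
\[
\max_jz_j\le\tfrac14\ \Rightarrow\ \Gamma(z)\le\tfrac3n,\qquad\qquad
\max_jz_j\ge\tfrac34\ \Rightarrow\ \Gamma(z)\ge1-\tfrac3n .
\]
\end{lemma}

We use two standard facts. For $w,\kappa\in(0,1/2)$ there is a polynomial
$\varphi:[-2,2]\to[0,1]$ of degree $O(\log(1/\kappa)/w)$ with $\varphi\le\kappa$ on $[-2,-w]$ and
$\varphi\ge1-\kappa$ on $[0,2]$. It comes from Jackson's theorem followed by amplification,
as in~\cite{DGJSV10}. Also, a univariate polynomial of degree $d$ that is bounded by $1$ on
$[0,1]$ has weight $2^{O(d)}$.

\begin{proof}[{\bf Proof of Lemma~\ref{lem:or}}]
Let $r=2\lceil\log_2n\rceil$ and $s=s(z)=\sum_j(2z_j)^r\le2^{2r}$. If $\max_jz_j\le1/4$ then
$s\le1/n$, and if $\max_jz_j\ge3/4$ then $s\ge n$. It is enough to find a polynomial $E$ of the
stated degree and weight with
\begin{equation}\label{eq:E}
|E(z)-e^{-s(z)}|\le1/n\qquad\text{for all }z\in\mathcal S,
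\end{equation}
since we can then take $\Gamma=(1+1/n-E)/(1+2/n)$.

Let $\alpha=10^{-3}$ and $w=1/(8r)$. We choose, in this order, an integer $t=\Theta(\log n)$,
an integer $R_0=\Theta(t)$, and $\kappa=\exp(-\Theta(\log^2n))$, each with a sufficiently
large constant. The polynomial $\varphi$ for these $w,\kappa$ has degree $O(\log^3n)$. Put
$s^+=\sum_j(2(z_j+w))^r$. Treating $z_j\ge1/8$ and $z_j<1/8$ separately shows that
$s^+\le3s+1$.

\smallskip\noindent{\em Step 1: random counters.}
Fix a scale $R\ge1$. For each $j$ take an independent Poisson process on $[0,2]$ whose expected
number of points in $[0,y]$ is $(2y)^r/R$. Let $\tau_j$ be its first point. A {\em counter} is
the random polynomial
\[
Y(z)=\sum_j\varphi(z_j-\tau_j),
\]
where indices with an empty process are omitted. Let $N^-$ and $N^+$ be the total numbers of
points that the processes place in their intervals $[0,z_j]$ and $[0,z_j+w]$ respectively.
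Then $N^-$ and $N^+-N^-$ are independent Poisson variables of means $s/R$ and $(s^+-s)/R$.
We always have $0\le Y\le\min\{n,N^++n\kappa\}$. Moreover $|Y-1|\le n\kappa$ on the event
$N^-=N^+=1$. This event has probability $(s/R)e^{-s^+/R}$, which is at least
$e^{-4}/2>8\alpha$ if $R/2\le s\le R$.

For each scale $R\in\{R_0,2R_0,\dots,2^{2r}R_0\}$ draw $t$ independent counters $Y_1,\dots,Y_t$.
By Chernoff bounds, each of the following statements fails with probability $e^{-\Omega(t)}$.
\begin{enumerate}
\item[(a)] If $R/2\le s\le R$, then at least $4\alpha t$ counters are within $n\kappa$ of $1$.
\item[(b)] If $3s+1\le\alpha R$, then at most $2\alpha t$ counters exceed $n\kappa$.
\item[(c)] If $s\le R$, then $\sum_lY_l\le9t$.
\end{enumerate}
By a union bound we can fix the counters so that (a)--(c) hold at all scales and for all
$z\in\mathcal S$.

\smallskip\noindent{\em Step 2: one filter for each scale.}
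Using the counters of scale $R$, define
\[
H_R=\sum_{I\subseteq\{1,\dots,t\},\ |I|\le3\alpha t}\ \prod_{l\in I}Y_l\prod_{l\notin I}(1-Y_l).
\]
The sum over all subsets $I$ is $1$. We always have $|H_R|\le(2n)^t$. Let
$\zeta=(2n)^t(n\kappa)^{\alpha t}$. In case (a), every term of $H_R$ has at least $\alpha t$
factors of modulus at most $n\kappa$. In case (b), the same is true of every term of $1-H_R$.
In case (c) we use $|H_R|\le\prod_l(1+2Y_l)$. Thus, on $\mathcal S$,
\[
\text{(a)}\ \ |H_R|\le\zeta,\qquad\text{(b)}\ \ |H_R-1|\le\zeta,\qquad
\text{(c)}\ \ |H_R|\le e^{18t}.
\]
By the choice of $\kappa$ we can make $\zeta\le\exp(-C\log^3n)$ for any constant $C$.
This does not affect the bounds $(2n)^t$ and $e^{18t}$.

\smallskip\noindent{\em Step 3: the product.}
Let $\Pi$ be the Taylor polynomial of $e^{-s}$ of degree $8R_0$. Then
$|\Pi(s)-e^{-s}|\le e^{-R_0}$ for $0\le s\le R_0$, and $|\Pi(s)|\le\exp(O(\log^2n))$ for
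$0\le s\le2^{2r}$. We set
\[
E(z)=\Pi(s(z))\prod_RH_R(z),
\]
and check~\eqref{eq:E} in three ranges.
\begin{itemize}
\item If $3s+1\le\alpha R_0$, then every filter is within $\zeta$ of $1$, and $\Pi(s)$ is within
$e^{-R_0}$ of $e^{-s}$.
\item If $s>R_0$, then some scale satisfies $R/2\le s\le R$. So
$|E|\le\zeta(2n)^{2rt}\exp(O(\log^2n))\le1/(2n)$, and also $e^{-s}\le1/(2n)$.
\item If $(\alpha R_0-1)/3<s\le R_0$, then (b) applies to all scales $R\ge2^{12}R_0$, and (c)
applies to the at most twelve others. So $|E|\le2e^{216t}\cdot2e^{-(\alpha R_0-1)/3}\le1/(2n)$
by the choice of $R_0$, and again $e^{-s}\le1/(2n)$.
\end{itemize}
A counter has degree $O(\log^3n)$ and weight $\exp(O(\log^3n))$. Hence each of the $O(\log n)$
filters has degree $O(\log^4n)$ and weight $\exp(O(\log^4n))$. The factor $\Pi(s(z))$ has degree
$O(\log^2n)$ and weight $\exp(O(\log^2n))$. The bounds for $E$ follow.
\end{proof}

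\begin{proof}[{\bf Proof of Theorem~\ref{thm:norm}}]
Suppose that the matching distance exceeds $\eps$. By Hall's theorem there are index sets $I,J$
with $|I|+|J|\ge n+1$ and $\|y_b-x_a\|_\cF>\eps$ for all $a\in I$, $b\in J$. Choose
$\xi_{ab}\in\cF$ with $\langle\xi_{ab},y_b-x_a\rangle=\|y_b-x_a\|_\cF$, and define
\[
z_{ab}(x)=\frac12-\frac12\cos\frac{\pi\langle\xi_{ab},x-x_a\rangle}{\|y_b-x_a\|_\cF}\in[0,1].
\]
Then $z_{ab}(x_a)=0$ and $z_{ab}(y_b)=1$.

We use Lemma~\ref{lem:or} with $16n$ in place of $n$, and put $\eta=3/(16n)$. For each $a\in I$,
apply it to the vectors $(z_{ab}(x))_{b\in J}$, as $x$ ranges over the $2n$ given points. This
gives a function $\Gamma_a(x)$ with values in $[0,1]$ at these points, such that
$\Gamma_a(x_a)\le\eta$ and $\Gamma_a(y_b)\ge1-\eta$ for $b\in J$. Apply the lemma once more, to
the vectors $(1-\Gamma_a(x))_{a\in I}$. We get a function $U(x)$ with values in $[0,1]$ at the
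given points, such that $U(x_a)\ge1-\eta$ for $a\in I$ and $U(y_b)\le\eta$ for $b\in J$. Hence
\[
\sum_jU(x_j)-\sum_jU(y_j)\ge|I|-(n-|J|)-2n\eta\ge1/2 .
\]
As a polynomial in the $z_{ab}$, the function $U$ has degree at most $\ell$ and weight at most
$e^\ell$, for some $\ell=O(\log^{10}(en))$. Each $z_{ab}$ is a combination of exponentials
$e^{i\langle\xi,x\rangle}$ with $\xi\in(\pi/\eps)\cF$, whose coefficients have total modulus $1$.
Since $\cF$ is convex, $U$ is a combination of exponentials with $\xi\in(\pi\ell/\eps)\cF$,
whose coefficients have total modulus at most $e^\ell$. At one of these frequencies the two
Fourier transforms differ by at least $e^{-\ell}/2$. For $\eps=\pi\ell/W$ and large $C_0$, this
contradicts the hypothesis.
\end{proof}

\subsection{From PBDs to PMDs.}
We return briefly to the notation of Section~\ref{sec:one}, and put
$\Phi(\omega)=\sum_je^{i\omega u_j}-\sum_je^{i\omega v_j}$ for real $\omega$.

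\begin{lemma}\label{lem:fourier}
Let $\p,\q$ be $n$-PBDs with $\dtv(\p,\q)\le e^{-L}$.
\begin{enumerate}
\item[(i)] If $16\le L\le n$ and $d$ is as in Lemma~\ref{lem:low}, then
$|\Phi(\omega)|=O(ne^{-d})$ for $|\omega|\le d/4$.
\item[(ii)] If $b\ge12$ and $\lambda=be^{-L/n}\le1$, then $|\Phi(\omega)|\le4n^2(6e/b)^n$ for
$|\omega|\le n/\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By the Jacobi--Anger expansion, $e^{i\omega x}=\sum_la_lT_l(x)$ with
$|a_l|\le2\min\{1,(|\omega|/2)^l/l!\}$. For $l>d$ this is at most $2e^{-l}$, so these terms
contribute $O(ne^{-d})$. For $l\le d$ we have
$|\sum_j(T_l(u_j)-T_l(v_j))|=|\int GT_l'|=\pi l|\widehat g(l)|$. By Lemma~\ref{lem:low}, these
terms contribute $O(de^{-L/8})$, and $d\le L/8$.

(ii) Let $\mathcal C$ be the boundary of the union of the discs of radius $\lambda$ about the
roots of $A$ and $B$. Its length is at most $4\pi n\lambda$. On it $|A|\ge\lambda^n$, so
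$|D/A|\le(6/b)^n\le1/2$ by~\eqref{eq:D}. The residue theorem and integration by parts give
\[
\Phi(\omega)=\frac1{2\pi i}\oint_{\mathcal C}i\omega e^{i\omega z}\Log\Big(1+\frac{D(z)}{A(z)}\Big)dz .
\]
The integrand has modulus at most $(n/\lambda)e^n\cdot2(6/b)^n$.
\end{proof}

For a PMD $\p$ with summands $p_j$, and for $\xi\in[-1,1]^k$, let $\p_\xi$ be the PBD with
centered parameters $\langle\xi,p_j\rangle$.

\begin{proposition}\label{prop:proj}
Let $\cF=-\cF\subseteq[-1,1]^k$ be compact and convex, and let $L\ge1$. If two $(n,k)$-PMDs
satisfy $\dtv(\p_\xi,\q_\xi)\le e^{-L}$ for all $\xi\in\cF$, then their summands are within
matching distance $O(\log^{10}(en)\Psi(n,L))$ in $\|\cdot\|_\cF$.
\end{proposition}

\begin{proof}
For the pair $\p_\xi,\q_\xi$, the number $\Phi(\omega)$ is the difference of the Fourier
transforms of the two sets of summands at $\omega\xi$. Fix a constant $b\ge12$ such that
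$4n^2(6e/b)^n\le\exp(-C_0\log^{10}(en))$ for all $n\ge1$. If $L\ge n\log b$, combine
Lemma~\ref{lem:fourier}(ii) with Theorem~\ref{thm:norm}, taking $W=ne^{L/n}/b$.

Otherwise, by~\eqref{eq:reg}, we may assume that $L\le n$. If $L\ge16$ and $d$ exceeds a large
multiple of $\log^{10}(en)$, combine Lemma~\ref{lem:fourier}(i) with Theorem~\ref{thm:norm},
taking $W=d/4$. This bounds the matching distance by $O(\log^{10}(en)\log(en/L)/L)$. In the
remaining case this expression is $\Omega(1)$, and the bound holds because all distances are at
most $2$. The smaller of $2$ and this bound is $O(\log^{10}(en)\Psi(n,L))$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:stab}(ii)}]
A sample of $\p$ yields a sample of $\p_\xi$: replace each symbol $a$ by an independent coin of
bias $(1+\xi_a)/2$, and count the heads. So $\dtv(\p_\xi,\q_\xi)\le\dtv(\p,\q)$. Apply
Proposition~\ref{prop:proj} with $\cF=[-1,1]^k$, for which $\|\cdot\|_\cF=\|\cdot\|_1$.
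\end{proof}

\section{Parameter Estimation}\label{sec:est}

Throughout this section $L=1+\frac12\log N$. If $L=O(\log(en))$, then $\Psi(n,L)=\Omega(1)$ and
our upper bounds are trivial. When $L$ exceeds a large multiple of $\log(en)$, it follows
from~\eqref{eq:reg} that
\begin{equation}\label{eq:slack}
\Psi(n,\log(1/\delta))=O(\Psi(n,L))\qquad\text{for }\delta=\Theta(n/\sqrt N).
\end{equation}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:pbd}}]
With probability $9/10$, the empirical distribution is within $O(\sqrt{n/N})$ of $\p$ in total
variation. The same then holds for the $n$-PBD nearest to the empirical distribution. Its
parameters have error $O(\Psi(n,L))$, by Theorem~\ref{thm:stab}(i) and~\eqref{eq:slack}.

For the lower bound, take the pair $\p,\q$ of Theorem~\ref{thm:stab}(i) for
$L'=L+3\min\{L,n\}$. By~\eqref{eq:reg}, their parameters are $\Omega(\Psi(n,L))$ apart.
If $L\le n$, then $\dtv(\p^{\otimes N},\q^{\otimes N})\le Ne^{-4L}<1/2$. Let $L>n$. All point
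probabilities of $\p$ are at least $4^{-n}$, so
$\chi^2(\q\,\|\,\p)\le4^{n+1}e^{-2L-6n}\le1/(100N)$. Hence
$\chi^2(\q^{\otimes N}\|\p^{\otimes N})\le e^{0.01}-1$, and again the total variation distance is
below $1/2$. No estimator can tell $\p$ from $\q$ with success probability $9/10$ under both.
\end{proof}

For PMDs we first find a subspace of dimension at most $n$ that nearly contains the summands.
After that, the alphabet plays no role.

\medskip\noindent\fbox{\parbox{0.97\linewidth}{
{\bf Algorithm} {\tt Estimate-Summands}\\
Input: sample access to an $(n,k)$-PMD $\p$, and parameters $N$, $\eps$.
\begin{enumerate}
\item Find an $(n,k)$-PMD $\q^0$ with $\dtv(\p,\q^0)\le\gamma=\eps^2/(6n^2)$.
Let $V$ be the span of its summands.
\item Take a $\frac14$-net of the $\ell_1$ unit sphere of $V$, of size at most $9^n$. Let
$\cF_0\subseteq\{\pm1\}^k$ consist of the sign vectors of its points and their negatives.
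\item For $\xi^1,\dots,\xi^n\in\cF_0$ and $I\subseteq\{0,\dots,n\}$, consider this experiment:
put a sample in uniformly random order $a_1,\dots,a_n$, and accept if
$\#\{j:\xi^j_{a_j}=1\}\in I$. Using $N$ new samples, estimate all these acceptance
probabilities to within $\delta=\Theta(n/\sqrt N)$.
\item Output the summands of any $(n,k)$-PMD $\q$ whose acceptance probabilities are within
$\delta$ of the estimates, and whose summands are within $\eps$ of $V$ in $\ell_1$.
\end{enumerate}}}\medskip

\begin{proof}[{\bf Proof of Theorem~\ref{thm:pmd}}]
Rounding the summands gives a proper $(\gamma/10)$-cover of the PMDs of size
$(O(n/\gamma))^{nk}$. Given $M$ candidates, one of which is $(\gamma/10)$-close to $\p$, the
minimum distance estimate finds one that is $\gamma$-close, with probability $19/20$, from
$O(\log(2M)/\gamma^2)$ samples~\cite{DL01}. So Step~1 uses $O(kn^5\eps^{-4}\log(2n/\eps))$
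samples. There are $\exp(O(n^2))$ experiments, so Step~3 succeeds with probability $19/20$ by
Hoeffding's inequality. Assume that both steps succeed.

Let $\xi\in[-1,1]^k$ be orthogonal to $V$. Then
\[
\sum_j\langle\xi,p_j\rangle^2=\Big(\E_\p\sum_j\xi_{Z_j}\Big)^2-\E_\p\sum_{j\ne l}\xi_{Z_j}\xi_{Z_l}.
\]
Both sums on the right depend only on the multiset, and both have mean zero under $\q^0$.
So the right side is at most $(2n\gamma)^2+2n^2\gamma\le\eps^2$. By duality, each $p_j$ is
within $\eps$ of $V$ in $\ell_1$. Thus $\p$ is a valid choice in Step~4, and some $\q$ is output.

Let $\cF$ be the convex hull of $\cF_0$, and let $\xi\in\cF$. If $\xi^1,\dots,\xi^n$ are drawn
independently from $\cF_0$ with mean $\xi$, then the count in Step~3 has law $\p_\xi$.
Hence $\dtv(\p_\xi,\q_\xi)\le2\delta$. By Proposition~\ref{prop:proj}, \eqref{eq:slack} and
Theorem~\ref{thm:pbd}, the summands of $\p$ and $\q$ can be matched within
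$O(\log^{10}(en))\,\err(n,N)$ in $\|\cdot\|_\cF$. On $V$ we have
$\|x\|_\cF\ge\frac34\|x\|_1$. The difference $x$ of two matched summands is within $2\eps$ of
$V$, so $\|x\|_1\le\frac43\|x\|_\cF+5\eps$. Rescaling $\eps$ gives the upper bound.
The lower bound holds because PBDs are the PMDs supported on two fixed symbols.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:open}

We found the minimax rate of parameter estimation for PBDs for all $n$ and $N$, and showed that
it extends to arbitrary alphabets at a polylogarithmic cost. We did not optimize the exponent
$10$, and we do not know whether any loss is necessary in Theorem~\ref{thm:stab}(ii).
The best dependence on $n$ in Theorem~\ref{thm:norm} may vary with the norm.

The main question left open is computational. Can the summands of a PMD be recovered to accuracy
$\eps$ in time $\poly(k)\cdot\exp(\polylog(n)/\eps)$? The separating functions of
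Section~\ref{sec:high} depend on the unknown summands, so they do not directly give an algorithm.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:kernel}.}\label{app:kernel}
Assume that $\theta_0=0$. Let $m=\lceil\log M\rceil+2$ and $b=\lfloor d/m\rfloor+1$. Let $K$ be
the probability density on $[-\pi,\pi]$ proportional to
$\big(\frac{\sin(b\theta/2)}{b\sin(\theta/2)}\big)^{2m}$. It is a trigonometric polynomial of
degree $m(b-1)\le d$, so $\int hK\le\sum_{|j|\le d}|\widehat h(j)|\le1/2$.

The fraction in parentheses is at least $1/2$ for $|\theta|\le1/b$, and its modulus is at most
$\pi/(b|\theta|)$. Hence $K(\theta)\le\frac b2(\frac{2\pi}{b|\theta|})^{2m}$. Suppose that
$\gamma>200m/d$, so that $b\gamma>200$. For $|\theta|\ge\gamma$ we have $1-h\le3Md|\theta|$.
Using $d/b<m\le2m-2$,
\[
1-\int hK\le3Md\int_{|\theta|\ge\gamma}|\theta|K
\le\frac{12\pi^2Md}{b(2m-2)}\Big(\frac{2\pi}{b\gamma}\Big)^{2m-2}
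\le12\pi^2M\cdot31^{-(2m-2)}<\frac12 .
\]
This is a contradiction. \qed

\subsection{Proof of Claim~\ref{cl:wind}.}\label{app:wind}
Let $\mathcal H$ be the closed upper half-disc of radius $t_1$ about $x_0$. The function $f$
extends continuously to $\mathcal H$, except at the jumps of $G$. Its imaginary part is bounded.
Its real part tends to $+\infty$ at an upward jump and to $-\infty$ at a downward jump.

Suppose that $G(x)>2j$ for some $|x-x_0|<t_1$ and some integer $j\ge1$. We show that $f$ takes
the value $2\pi ij$ in $\mathcal H$. If it does not, then $\sigma=(f-2\pi ij)/|f-2\pi ij|$ is a
continuous map from $\mathcal H$ to the unit circle, with value $+1$ at upward jumps and $-1$ at
downward jumps. Its winding number along the boundary of $\mathcal H$ must be zero.

On the half-circle $\Im\sigma<0$, because $|f|<1$. On the diameter, away from the jumps,
$\Im\sigma$ has the sign of $G-2j$. On an interval where $G=2j$, the map $\sigma$ is real and
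therefore constant. As we traverse the diameter from left to right, every passage of $\sigma$
from the lower to the upper half of the circle ends with an upward jump, so it goes through $+1$.
Every passage back goes through $-1$. All passages thus have the same orientation, and there is
at least one. So the winding number is nonzero, a contradiction.

At a point where $f=2\pi ij$ we have $B=Ae^f=A$, so this point is a zero of $D$. If
$G(x)\ge2r+3$, the values $j=1,\dots,r+1$ give $r+1$ distinct zeros of $D$ in $\mathcal H$,
which is impossible. The same argument with negative $j$ excludes $G(x)\le-2r-3$. \qed

\subsection{Proof of Corollary~\ref{cor:root}.}
Let $\varrho=\max v_j/\max u_j>1$. Equality of the $d$-th power sums gives
$\varrho\le n^{1/d}\le e$. Map $[0,\max v_j]$ affinely onto $[-1,1]$, which preserves equality of
the first $d$ power sums. Then $G\ge1$ on $[2/\varrho-1,1)$. The proof of the upper bound in
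Theorem~\ref{thm:mom} bounds the length of the corresponding arc:
$\arccos(2/\varrho-1)=O(\log(n-d+1)/d)$. Hence
$\varrho-1\le e(1-1/\varrho)=O(\log(n-d+1)/d)^2$.

If $n-d<C_1$, the lower bound is the bound $1+\Omega(1/d^2)$ of~\cite[Theorem~3.7]{AOSS18},
which holds for all $d<n$. Otherwise repeat our construction with
$m=\lfloor\log_{C_1}(n-d)\rfloor\le d$, but take $\rho=(m/d)^2$ and center the two clusters at
$z_0=1$. Lemma~\ref{lem:absorb} again applies with $K=e^{3m}$, because
$|T_d(z)|\le T_d(1+|z-1|)\le e^{d\sqrt{2|z-1|}}$. The largest roots are now $1+2\lambda$ and
$1+3\lambda$, where $\lambda=c(m/d)^2$. Translating all roots by $1$ makes them nonnegative and
gives the ratio $(2+3\lambda)/(2+2\lambda)=1+\Omega(m/d)^2$. \qed

\end{document}
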